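# Belief Propagation on Attractive Models: Accurate Pairwise Marginals Force an Accurate Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We relate the two outputs of belief propagation on attractive binary models with arbitrary local fields. On every graph and at every fixed point, the error of the log-partition function is bounded by the total error of the pairwise marginals. Both errors refer to the same model, and no correlation decay is assumed. The bound follows from a sharp inequality between the entropy and the Bethe entropy of the exact marginals.

On sparse random graphs with $N$ nodes, at any temperature, this inequality shows that the Bethe partition function is accurate within a constant factor for typical values of a uniform field. A refinement shows that the error of its logarithm is $o(\sqrt N)$ even at phase transitions. Consequently, for the Gaussian random-field Ising model on these graphs, the global minimum of the Bethe free energy has asymptotically exact singleton marginals.

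## 1 INTRODUCTION

Belief propagation (BP) approximates both the marginals and the partition function of a graphical model. On graphs with loops it may have many fixed points, and each gives its own answer to both problems.

For attractive models, every Bethe partition function is a lower bound on the exact one (Ruozzi, 2012). The global minimum of the Bethe free energy therefore gives the best partition function. Knoll and Pernkopf (2019) asked whether it also gives accurate marginals, and whether the two errors are related at all. On their patch potential models, they found that the best singleton marginals and the best partition function can belong to different fixed points.

In this work we show that a general relationship does exist once the *pairwise* marginals are considered. We also answer the question about the global minimum for random-field models on sparse random graphs. Our results are:

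(i) On any graph, the entropy exceeds the Bethe entropy of the exact marginals by at most a sum of edge terms. Each term measures how far one exact pairwise marginal is from the form that BP imposes.

(ii) A fixed point with accurate pairwise marginals therefore has an accurate partition function. Singleton marginals do not suffice, and the converse fails.

(iii) On sparse random graphs, the expected error of the optimal Bethe log-partition function has a bounded integral over a uniform field. Without this integration it is $O(N^{1/2-\zeta})$ for some $\zeta>0$.

(iv) If the fields also contain independent Gaussian noise of any fixed positive variance, the global minimum has asymptotically exact singleton marginals.

Sec. 2 fixes the notation and Sec. 3 specifies the models. Sec. 4 reviews earlier results and gives two limiting examples. Sec. 5 states the theorems and Sec. 6 concludes. The appendix contains all proofs.

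## 2 BACKGROUND

### 2.1 ATTRACTIVE MODELS

Let $\mathcal G$ be a simple graph with nodes $1,\dots,N$ and edge set $\mathbf E$. Node $i$ has neighbors $\partial(i)$ and degree $d_i$. An *attractive model* is a distribution
$$P(\mathbf x)=\frac1{\mathcal Z}\exp\Big(\sum_{(i,j)\in\mathbf E}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad \mathbf x\in\{-1,+1\}^N,$$
with couplings $J_{ij}\ge0$ and fields $\theta_i\in\mathbb R$. We write $P_i$ and $P_e$ for its singleton and pairwise marginals, and set
$$\xi_i=\tfrac12(1+x_i),\qquad C_{ij}=\operatorname{Cov}(\xi_i,\xi_j),\qquad w_e=e^{4J_e},\qquad W_i=\sum_{j\in\partial(i)}J_{ij}.$$

By the FKG inequality (Fortuin et al., 1971), increasing functions have nonnegative covariance, also after some variables are fixed. If $g$ depends only on the variables in a set $A$ and $\operatorname{osc}g=\max g-\min g$, then the functions $(\operatorname{osc}g)\sum_{l\in A}\xi_l\pm g$ are increasing. Hence
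$$|\operatorname{Cov}(g,\xi_k)|\le(\operatorname{osc}g)\sum_{l\in A}C_{lk}.\tag{1}$$

### 2.2 BELIEF PROPAGATION AND THE BETHE APPROXIMATION

Pseudomarginals $\tilde P=\{\tilde P_i,\tilde P_e\}$ are distributions on nodes and edges that agree on every node. Let $S$ denote entropy. The Bethe entropy, free energy and partition function are
$$S_B(\tilde P)=\sum_eS(\tilde P_e)-\sum_i(d_i-1)S(\tilde P_i),$$
$$\mathcal F_B(\tilde P)=-\sum_{e=(i,j)}J_e\,\mathbb E_{\tilde P_e}[x_ix_j]-\sum_i\theta_i\,\mathbb E_{\tilde P_i}[x_i]-S_B(\tilde P),\qquad\mathcal Z_B=e^{-\mathcal F_B}.$$

The fixed points of BP correspond to the interior stationary points of $\mathcal F_B$, which include its global minima (Yedidia et al., 2005). Fixed point $m$ has pseudomarginals $\tilde P^m$ and values $\mathcal F_B^m,\mathcal Z_B^m$. A star denotes a global minimum. We use two known facts:

- Every fixed point reparameterizes the model (Wainwright and Jordan, 2008, Sec. 4.1):
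$$\mathcal Z\,P(\mathbf x)=\mathcal Z_B^m\prod_{e=(i,j)}\tilde P^m_e(x_i,x_j)\prod_i\tilde P_i^m(x_i)^{1-d_i}.\tag{2}$$
- In an attractive model, all pseudomarginals satisfy (Ruozzi, 2012)
$$\mathcal Z_B(\tilde P)\le\mathcal Z.\tag{3}$$

Let $S_B(P)$ be the Bethe entropy of the exact marginals. The *entropy gap* is $\Psi(P)=S(P)-S_B(P)$. Evaluating $\mathcal F_B$ at the exact marginals gives
$$0\le\ln\mathcal Z-\ln\mathcal Z_B^*\le\Psi(P).\tag{4}$$

## 3 MODEL SPECIFICATIONS

### 3.1 LOOP DEFECT

At a fixed point, $\tilde P^m_e$ is $e^{J_ex_ix_j}$ times a function of $x_i$ and a function of $x_j$. Its odds ratio is therefore exactly $w_e$. We measure how far the exact marginal departs from this form.

**Definition 1.** *The loop defect of an edge $e$ is*
$$D_e=P_e(+,+)P_e(-,-)-w_e\,P_e(+,-)P_e(-,+).$$

Let $e=(i,j)$, and let $z\ge e^{-J_e}$ be the mean of $e^{J_ex_ix_j}$ in the model on $\mathcal G-e$. Substitution gives $D_e=e^{2J_e}z^{-2}C_{ij}^{\mathcal G-e}$. Thus
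$$0\le D_e\le\min\{\tfrac14,\;w_eC_{ij}^{\mathcal G-e}\}.\tag{5}$$

### 3.2 SPARSE RANDOM MODELS

**Definition 2.** *Fix $\lambda\ge1$ and $J>0$. A sparse random model is specified by arbitrary numbers $p_{ij}\le\lambda/N$, $J_{ij}\in[0,J]$ and $\theta_i\in\mathbb R$. Each pair $(i,j)$ is then an edge independently with probability $p_{ij}$.*

This includes Erdős–Rényi graphs and stochastic block models. Giving each block a field $+\theta$ or $-\theta$ yields a random-graph analogue of the patch potential models.

## 4 FIXED POINT BEHAVIOR

### 4.1 APPROXIMATION ACCURACY

We assess a fixed point by three errors:
$$\Delta(m)=\ln\frac{\mathcal Z}{\mathcal Z_B^m},\qquad\mathrm{err}_1(m)=\frac1N\sum_i|P_i(+)-\tilde P^m_i(+)|,\qquad\mathrm{err}_2(m)=\sum_e\|P_e-\tilde P_e^m\|_1 .$$

The loop series (Chertkov and Chernyak, 2006) expresses $\Delta(m)$ exactly, through exponentially many terms. Weller and Jebara (2014a) bound $\Delta(*)$ in terms of the size of a feedback vertex set. Watanabe (2026) splits the Bethe error of an attractive model into nonnegative terms, which are evaluated in a sequence of models with deleted edges.

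Cavity correlations such as those in (5) are a known source of the error of BP (Montanari and Rizzo, 2005). Furtlehner and Decelle (2016) bound the entropy gap of a single cycle, and Ihler (2007) bounds marginal errors in terms of the potentials. We know of no earlier bound on $\Delta(m)$ by the marginal errors of the same model.

### 4.2 MARGINALS AND PARTITION FUNCTION

Two examples restrict the form that such a relationship can take.

**Example 1 (Singleton marginals do not suffice).** Take an $n\times n$ grid with coupling $J$ and zero fields. The fixed point with uniform messages has $\mathrm{err}_1=0$. The ratio $\mathcal Z/\mathcal Z_B^m$ is the sum of $(\tanh J)^{|F|}$ over all even subgraphs $F$. Unions of disjoint unit squares give $\Delta(m)\ge\lfloor n/2\rfloor^2\ln(1+\tanh^4J)$, which is linear in $N$.

**Example 2 (No converse).** Take an $N$-cycle with coupling $J$ and fields $1/N$. If the transfer matrix has eigenvalues $\lambda_1>\lambda_2>0$, then $\mathcal Z=\lambda_1^N+\lambda_2^N$ and $\mathcal Z_B^*=\lambda_1^N$. So $\Delta(*)\le\ln2$. As $J\to\infty$, however, $\tilde P^*_i(+)\to1$ while $P_i(+)\to1/(1+e^{-2})<0.9$ at every node.

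### 4.3 COMPETING FIXED POINTS

For a uniform positive field, Dembo and Montanari (2010) proved that BP is asymptotically exact on locally tree-like graphs, with error $o(N)$ in $\ln\mathcal Z$. Coja-Oghlan et al. (2026) determine the fluctuations of $\ln\mathcal Z$ on Erdős–Rényi graphs with a uniform field. For nonnegative fields, BP started from all-plus messages reaches the global minimum (Koehler, 2019).

With fields of both signs there may be many fixed points (Perugini and Ricci-Tersenghi, 2018), although the FKG inequality excludes a spin-glass phase (Krzakala et al., 2010; Chatterjee, 2015). For symmetric random fields at low temperature, the free energies of the two dominant phases are expected to differ only by order $\sqrt N$ (Imry and Ma, 1975). An error of $o(N)$ therefore cannot show that the Bethe approximation selects the right phase.

Instead of selecting one fixed point, Knoll and Pernkopf (2019) also consider the combination
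$$\sum_m\pi_m\tilde P_i^m,\qquad\pi_m=\mathcal Z_B^m\Big/\sum_{m'}\mathcal Z_B^{m'},\tag{6}$$
whose accuracy they take as a postulate from statistical physics. Coja-Oghlan and Perkins (2019) prove a decomposition into approximate fixed points for random factor graphs, but do not identify its weights with $\pi_m$.

## 5 THEORETICAL ANALYSIS

### 5.1 ENTROPY GAP

Let $u(z)=z(2-\ln z)$, with $u(0)=0$.

**Theorem 1 (Entropy Gap).** *Every attractive model satisfies*
$$\Psi(P)\le\sum_eu(D_e)\tag{7}$$
*and*
$$\Psi(P)\le\sum_{e=(i,j)}e^{8\min(W_i,W_j)}D_e.\tag{8}$$

Inequality (7) has no constant that depends on the graph or the potentials, and it fails if its right side is multiplied by any constant below one. To see this, take the complete graph on $N\ge3$ nodes and let $J\to\infty$. The model concentrates on the two constant configurations, with probabilities $p$ and $1-p$ that the fields can set freely. Then $D_e\to p(1-p)$, and $\Psi$ tends to $|\mathbf E|-N+1$ times the binary entropy of $p$. The ratio of the two sides tends to one as $N\to\infty$ and $p\to0$.

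### 5.2 ACCURATE MARGINALS GIVE AN ACCURATE PARTITION FUNCTION

**Theorem 2 (Error Transfer).** *Let $m$ be any fixed point, stable or not, of any attractive model. Let $\eta_e=\max|\ln(P_e/\tilde P^m_e)|$ be its relative error on the edge $e$, and let $W=\max_iW_i$. Then*
$$0\le\Delta(m)\le\sum_e\eta_e\Big(3+\ln^+\frac1{\eta_e}\Big)\qquad\text{and}\qquad\Delta(m)\le2e^{12W}\,\mathrm{err}_2(m).$$

Here $\ln^+=\max(\ln,0)$, and terms with $\eta_e=0$ vanish. By Examples 1 and 2, the pairwise marginals cannot be replaced by singleton marginals, and the implication cannot be reversed in general.

Combined with (3), the theorem gives a test that does not require the exact solution.

**Corollary 2.1 (Rejecting Fixed Points).** *Any two fixed points $m$ and $m'$ satisfy*
$$\mathrm{err}_2(m)\ge\tfrac12e^{-12W}\big(\mathcal F_B^m-\mathcal F_B^{m'}\big).$$

For bounded $W$, a fixed point whose free energy exceeds another's by order $N$ thus has total pairwise error of order $N$.

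### 5.3 PARTITION FUNCTION OF SPARSE RANDOM MODELS

Write $\Delta_h(*)$ for the error of the global minimum after $h$ is added to every field.

**Theorem 3 (Constant Error).** *There is $K_0=K_0(\lambda,J)$ such that every sparse random model satisfies*
$$\int_{-\infty}^\infty\mathbb E\,\Delta_h(*)\,dh\le K_0 .$$

By Markov's inequality, for all $h$ outside a set of measure $\delta$ we have $\mathcal Z_B^*\le\mathcal Z\le e^{K_0/\delta^2}\mathcal Z_B^*$ with probability at least $1-\delta$. This holds for every $N$, every temperature and every pattern of fields. The constant order is optimal, because an Erdős–Rényi graph contains an isolated triangle with probability bounded away from zero.

The exceptional values of $h$ may include the phase transitions. The next theorem covers these as well.

**Theorem 4 (Error at Fixed Fields).** *There are $\zeta>0$ and $K_1$, depending only on $\lambda$ and $J$, such that every sparse random model with $\max_i|\theta_i|\le(\ln N)^{2/3}$ satisfies*
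$$\mathbb E\,\Delta(*)\le K_1N^{1/2-\zeta}.$$

### 5.4 FIXED POINT MINIMIZING $\mathcal F_B$

The exponent in Thm. 4 is below $1/2$, which is the precision that Sec. 4.3 calls for.

**Theorem 5 (Marginals of the Global Minimum).** *Consider a sparse random model with fields $\theta_i=\bar\theta_i+\tau g_i$. Here $|\bar\theta_i|\le\Theta$, $\tau>0$, and the $g_i$ are standard Gaussians, independent of each other and of the graph. There is $K_2=K_2(\lambda,J,\Theta,\tau)$ such that, for any choice of global minimum,*
$$\mathbb E\,\mathrm{err}_1(*)\le K_2N^{-\zeta/2}.$$

No parameter value is excluded. In particular, the theorem covers $\bar\theta_i=0$ at arbitrarily low temperature.

**Corollary 5.1 (Combination of Fixed Points).** *The same bound holds for the combination (6) over any set of at most $\exp(N^{1/2-\zeta})$ fixed points that contains a global minimum.*

## 6 CONCLUSION

In attractive models, the pairwise marginal error of a fixed point controls its partition function error, while the singleton error does not. The entropy inequality behind this fact also shows that the Bethe approximation is accurate far beyond leading order on sparse random graphs. With Gaussian random fields, this accuracy justifies selecting the fixed point of least free energy. We do not expect the exponent in Thm. 4 to be optimal, and leave open whether the error is always $O(\ln N)$.

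## APPENDIX

### A.1 TWO-COPY REPRESENTATION

We use the representation of Chayes et al. (1998). Draw $\xi,\hat\xi$ independently from $P$ and put $\sigma=\xi-\hat\xi$. Open each edge $e=(i,j)$ with $\sigma_i=\sigma_j\ne0$ independently with probability $1-1/w_e$. Let $\omega$ be the set of open edges. Write $i\leftrightarrow k$ if $\sigma_i\ne0$ and an open path, possibly of length zero, joins $i$ to $k$. The classes of this relation are the *clusters*.

Given $\xi+\hat\xi$, the signs on $\{\sigma\ne0\}$ have weight $\prod_ee^{2J_e\sigma_i\sigma_j}$, since the fields cancel. Hence $\omega$ has conditional weight proportional to
$$2^{\#\text{clusters}}\prod_{e\in\omega}(w_e-1),\tag{9}$$
and the clusters carry independent uniform signs. In particular,
$$C_{ik}=\tfrac12\mathbb E[\sigma_i\sigma_k]=\tfrac12\Pr(i\leftrightarrow k).\tag{10}$$

Deleting a set $F$ of edges with couplings at most $J$ changes each $P(\mathbf x)$ by a factor of at most $e^{2J|F|}$. Therefore
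$$\Pr(i\leftrightarrow k\text{ in }\omega\setminus F)\le2e^{4J|F|}C_{ik}^{\mathcal G-F}.\tag{11}$$

### A.2 PROOF OF THEOREM 1

We show that the difference of the two sides is convex along the segment between the two clampings of a variable. Weller and Jebara (2014a) used convexity and clamping, for a different function, to prove (3).

Fix a node $k$. Put $\varphi=\xi_k-\mathbb E\xi_k$ and $P^\varepsilon=(1+\varepsilon\varphi)P$. These distributions form the segment from $P(\cdot\mid x_k=-1)$ to $P(\cdot\mid x_k=+1)$. Its interior consists of the models obtained by changing $\theta_k$. Primes denote derivatives at $\varepsilon=0$.

For a set $A$ of nodes let $\varphi_A=\mathbb E[\varphi\mid\mathbf x_A]$. Then $(\ln P_A)'=\varphi_A$ and $S(P_A)''=-\mathbb E\varphi_A^2$. With $\delta_i=C_{ik}/C_{ii}\ge0$ we have $\mathbb E\varphi_i^2=\delta_iC_{ik}$. Hence
$$-\Psi''=\sum_eI_e-\sum_{i\ne k}\delta_iC_{ik},\qquad I_e=\mathbb E\varphi_i^2+\mathbb E\varphi_j^2-\mathbb E\varphi_e^2.\tag{12}$$

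Consider an edge $e$ directed from $j$ to $i$. Let $a,b,c,d$ be the probabilities that $(\xi_i,\xi_j)$ equals $00,01,10,11$, and let $\varphi_{00},\varphi_{01},\varphi_{10},\varphi_{11}$ be the corresponding values of $\varphi_e$. Define
$$f_{ji}=(w_e-1)\,bc\,(\varphi_{01}-\varphi_{10}).$$

**Lemma 6 (Node Inequality).** *For $i\ne k$ we have $\sum_{j\in\partial(i)}\max(f_{ji},0)\le C_{ik}$.*

*Proof.* Let $A_j$ be the event that $\sigma_i\ne0$, $j\leftrightarrow k$ and $i\not\leftrightarrow k$. Averaging over the cluster signs gives
$$bc(\varphi_{01}-\varphi_{10})=\mathbb E\big[\sigma_k\mathbf 1\{\sigma_i=-1,\sigma_j=1\}\big]\le\tfrac14\Pr(A_j).$$

Let $B_j$ be the event that $i\leftrightarrow k$ in $\omega$ but not in $\omega\setminus\{e\}$. Opening $e$ maps the pairs $(\xi+\hat\xi,\omega)$ in $A_j$ injectively into $B_j$. It merges two clusters, so by (9) it multiplies the weight by $(w_e-1)/2$. Thus $f_{ji}\le\frac12\Pr(B_j)$.

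A self-avoiding path from $i$ uses only one edge at $i$. The events $B_j$ are therefore disjoint subsets of $\{i\leftrightarrow k\}$, and (10) completes the proof. ∎

Direct each edge $j\to i$ so that $\varphi_{01}\ge\varphi_{10}$. Edges at $k$ then point away from $k$. By (12) and Lm. 6,
$$-\Psi''\le\sum_eH_e,\qquad H_e=I_e-\delta_if_{ji}.\tag{13}$$

**Lemma 7 (Edge Inequality).** *With $R=ad/(bc)$, we have*
$$D_e''\le0,\qquad H_e\le-R^2D_e'',\qquad H_e\le-u(D_e)''.$$

*Proof.* Drop the index $e$. Put
$$s=wbc,\qquad C=ad-bc,\qquad p=c+d,\qquad q=b+d,$$
so that $D=ad-s$. Also put
$$\alpha=\varphi_{10}-\varphi_{00},\qquad\beta=\varphi_{01}-\varphi_{10},\qquad\gamma=\varphi_{11}-\varphi_{01},\qquad\rho=\alpha+\beta+\gamma.$$
These are nonnegative by the FKG inequality and the choice of direction.

*Formulas for $H$ and $D''$.* Up to a constant, $\varphi_e=\alpha\max(\xi_i,\xi_j)+\beta\xi_j+\gamma\xi_i\xi_j$. Therefore
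$$C_{ik}=\alpha ap+\beta C+\gamma d(1-p),\qquad f_{ji}=\beta(C-D),$$
$$\mathbb E\varphi_e^2-\mathbb E\varphi_j^2=\frac{ac}{1-q}\alpha^2+\frac{bd}q\gamma^2.$$
Substitute these into $H=\delta_i(C_{ik}-f_{ji})-(\mathbb E\varphi_e^2-\mathbb E\varphi_j^2)$, and use
$$(1-p)(1-q)=a-C,\quad(1-p)q=b+C,\quad p(1-q)=c+C,\quad pq=d-C.$$
The result is
$$\begin{aligned}H={}&\frac{a(aC-bc)}{a-C}\alpha^2+\frac{d(dC-bc)}{d-C}\gamma^2+2ad\,\alpha\gamma\\&+(D+C)\,\beta\Big(\frac a{1-p}\alpha+\frac dp\gamma\Big)+\frac{DC}{p(1-p)}\beta^2.\end{aligned}\tag{14}$$

Along the segment,
$$D(\varepsilon)=ad(1+\varepsilon\varphi_{00})(1+\varepsilon\varphi_{11})-s(1+\varepsilon\varphi_{01})(1+\varepsilon\varphi_{10}).\tag{15}$$
Since $\mathbb E\varphi_e=0$, we have $-\varphi_{00}=\alpha(1-a)+\beta q+\gamma d$ and $\varphi_{11}=\alpha a+\beta(1-q)+\gamma(1-d)$. Hence
$$-\tfrac12D''=-D\varphi_{00}\varphi_{11}+sU\ge Dq(1-q)\beta^2+bc\,U\ge0,\tag{16}$$
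where $U=a\alpha^2+d\gamma^2+(b+c)\alpha\gamma+(1-q)\alpha\beta+q\beta\gamma$. This proves the first claim.

*Second claim.* We have $R\ge1$ and $D\le C\le ad=Rbc$. Also $a-C=a(1-d+d/R)\in[a/R,a]$, and likewise $d-C\in[d/R,d]$. We bound the terms of (14) in order.

- The first two terms total at most $bc\,[R^2a\alpha^2+R^2d\gamma^2-\alpha^2-\gamma^2]$.
- The third equals $2Rbc\,\alpha\gamma\,(a+d+b+c)$. It is at most $bc\,[R^2a^2\alpha^2+\gamma^2+R^2d^2\gamma^2+\alpha^2+2R(b+c)\alpha\gamma]$.
- The fourth is at most $2R^2bc\,[(1-q)\alpha\beta+q\beta\gamma]$, because $a/(1-p)\le R(1-q)$ and $d/p\le Rq$.
- The fifth is at most $RDq(1-q)\beta^2$, because $p(1-p)q(1-q)=(b+C)(c+C)\ge C/R$.

Adding these bounds and using (16) gives $H\le-R^2D''$.

*Third claim.* Suppose first that $D=0$. The quadratic (15) is concave, nonnegative near $0$, and zero at $0$, so it vanishes identically. The second claim then gives $H\le0$, as required.

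Now let $D>0$. We have $a-C=(a+b)(a+c)\ge a^2$, and likewise $d-C\ge d^2$. Also $C\le ad\le p(1-p)$. So (14) gives
$$H\le ad(\alpha+\gamma)^2+(D+ad)\beta(\alpha+\gamma)+D\beta^2=D\rho^2+s\rho(\alpha+\gamma).\tag{17}$$

The discriminant $D'^2-2DD''$ of (15) is also that of the reversed polynomial $ad(z+\varphi_{00})(z+\varphi_{11})-s(z+\varphi_{01})(z+\varphi_{10})$. Replacing $z$ by $z-\varphi_{00}$ preserves the discriminant and yields the polynomial $Dz^2+[D\rho+s(\gamma-\alpha)]z-s\alpha(\alpha+\beta)$. Therefore
$$D'^2-2DD''=D^2\rho^2+2Ds\,[\alpha^2+\gamma^2+\beta(\alpha+\gamma)]+s^2(\gamma-\alpha)^2.$$
By (17), this is at least $DH$. Finally, $D\le\frac14$ gives $1-\ln D\ge2$, so
$$-u(D)''=\frac{D'^2}D-(1-\ln D)D''\ge\frac{D'^2}D-2D''\ge H.\qquad∎$$

*Proof of Thm. 1.* Let $\Gamma$ be the left side minus the right side of (7), or of (8). The odds of $x_i$, conditioned on any set of other variables, lie in $[e^{2\theta_i-2W_i},e^{2\theta_i+2W_i}]$. Hence $R\le e^{4\min(W_i,W_j)}$. By (13) and Lm. 7, $\Gamma''\ge0$ in both cases.

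This argument applies at every interior point of the segment, and $\Gamma$ is continuous on the closed segment. So $\Gamma$ is convex there, and $\Gamma(P)$ is at most its value at one of the endpoints.

At an endpoint $x_k$ is constant, and the edges at $k$ have $D_e=0$. The gap $\Psi$ equals that of the attractive model on the remaining $N-1$ nodes, whose values $W_i$ are no larger. Induction on $N$, starting from a single node, gives $\Gamma\le0$. ∎

### A.3 PROOF OF THEOREM 2

Let $\mathrm{KL}_i=\mathrm{KL}(P_i\|\tilde P_i^m)$ and $\mathrm{KL}_e=\mathrm{KL}(P_e\|\tilde P_e^m)$. Take logarithms in (2) and average over $P$:
$$\Delta(m)=\Psi(P)-\sum_i\mathrm{KL}_i+\sum_{e=(i,j)}(\mathrm{KL}_i+\mathrm{KL}_j-\mathrm{KL}_e).$$
By data processing, the term of edge $e$ is at most $\mathrm{KL}_i$, and $\mathrm{KL}_i\le\mathrm{KL}_e\le\eta_e$.

Since $\tilde P_e^m$ has odds ratio $w_e$, we have $D_e\le ad\,(1-e^{-4\eta_e})\le\eta_e$. The function $u$ increases on $[0,1]$, so $u(D_e)\le\eta_e(2+\ln^+(1/\eta_e))$. Now (7) gives the first upper bound. The lower bound is (3).

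For the second bound, let $\ell_e=\|P_e-\tilde P_e^m\|_1$. The polynomial $ad-w_ebc$ vanishes at $\tilde P^m_e$, and its partial derivatives are bounded by $w_e$ on the simplex. Hence $D_e\le e^{4W}\ell_e$.

The log-odds of both $P_i$ and $\tilde P_i^m$ lie within $2W_i$ of $2\theta_i$. Bounding $\mathrm{KL}_i$ by the symmetrized divergence gives
$$\mathrm{KL}_i\le4W|P_i(+)-\tilde P^m_i(+)|\le2W\ell_e.$$
By (8), $\Delta(m)\le(e^{12W}+2W)\,\mathrm{err}_2(m)\le2e^{12W}\mathrm{err}_2(m)$. ∎

### A.4 PROOF OF THEOREM 3

A superscript $i$ refers to the model on the graph $\mathcal G^i$ obtained by deleting all edges at $i$. Define
$$\chi_j=\sum_lC_{jl},\qquad V=\sum_j\chi_j=\operatorname{Var}\Big(\sum_j\xi_j\Big),\qquad T_i=\sum_{j,l\in\partial(i),\ j\ne l}C^i_{jl}.$$

In $\mathcal G-(i,j)$, a self-avoiding open path from $i$ to $j$ starts with an edge to some $l\ne j$ and then avoids $i$. By (5), (10) and (11),
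$$D_{ij}\le e^{4Jd_i}\sum_{l\in\partial(i)\setminus j}C^i_{jl}.$$
With (4) and (8), this yields
$$\Delta(*)\le\Psi(P)\le\sum_ie^{12Jd_i}T_i.\tag{18}$$

The set $\partial(i)$ is independent of $\mathcal G^i$. For $j\ne l$,
$$\mathbb E\big[e^{12Jd_i}\mathbf 1\{j,l\in\partial(i)\}\big]\le K_0/N^2,\qquad K_0=\lambda^2\exp(24J+\lambda e^{12J}).$$
Thus $\mathbb E\Delta_h(*)\le K_0N^{-2}\sum_i\mathbb EV^i$. The derivative in $h$ of the mean of $\sum_j\xi_j$ under $P^i$ is $2V^i$, so $\int V^i\,dh=N/2$. The theorem follows. ∎

### A.5 PROOF OF THEOREM 4

Since $\Psi\le|\mathbf E|\ln2\le N^2$, we may assume that $N$ is large. Put $\bar d=\ln N/\sqrt{\ln\ln N}$. In this section $K$ denotes a factor $e^{O(\bar d)}=N^{o(1)}$ that may change from line to line, with constants depending only on $\lambda$ and $J$.

An event is *negligible* if its probability decays faster than every power of $N$, uniformly over the models and times considered. Since $\Pr(d_i>\bar d)\le(e\lambda/\bar d)^{\bar d}$, the event $\max_id_i>\bar d$ is negligible.

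#### A.5.1 A refined bound on the second derivative

Let $\mathcal Q_i$ be the family of covariances $Q=\operatorname{Cov}^i(\xi_j,\prod_{l\in A}\xi_l)$ with $j\in\partial(i)$ and $A\subseteq\partial(i)\setminus j$. By (1), $0\le Q\le T_i$.

Derivatives of $Q$ are taken along the segment of Sec. A.2 for the model $P^i$. For any functions $g$ and $\hat g$,
$$\operatorname{Cov}(g,\hat g)''=-2\operatorname{Cov}(g,\xi_k)\operatorname{Cov}(\hat g,\xi_k).\tag{19}$$
So $Q$ is nonnegative and concave along every such segment. It therefore vanishes either for all fields or for none, and we discard those $Q$ that vanish.

First derivatives along a segment equal derivatives with respect to $2\theta_k$, in both $P$ and $P^i$. Put
$$r_{ik}=\sum_{l\in\partial(i)\cup\{i\}}C^i_{lk}.$$

**Lemma 8.** *If all $d_i$ and $|\theta_i|$ are at most $\bar d$, then for every node $k$,*
$$-\Psi''\le K\sum_i\sum_{Q\in\mathcal Q_i}\big(r_{ik}|Q'|+r_{ik}^2Q\big).$$

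*Proof.* Fix $i$ and $j\in\partial(i)$. For signs $\mathbf s=(s_l)_{l\in\partial(i)\setminus j}$, let $\nu^{\mathbf s}$ be the law of $x_j$ when $P^i$ is reweighted by $g_{\mathbf s}=\exp(\sum_ls_lJ_{il}x_l)$. Write $\nu^\pm$ for the two constant sign patterns. Write $\nu^\circ$ for the pattern that is $+$ for $l<j$ and $-$ for $l>j$. Put
$$z_\pm(\nu)=\sum_x\nu(x)e^{\pm J_{ij}x},\qquad\mu_{ji}=\ln\frac{z_+(\nu^\circ)}{z_-(\nu^\circ)}.$$

Changing the signs one at a time, as in Weitz (2006), gives
$$\ln\frac{P_i(+)}{P_i(-)}=2\theta_i+\sum_{j\in\partial(i)}\mu_{ji}.$$
Hence $\delta_i=\sum_j\mu_{ji}'$ for $i\ne k$, while $\mu_{jk}'=0$. Moreover, $I_e=\mathbb E[\varphi_e(\varphi_i+\varphi_j-\varphi_e)]$. Thus (12) becomes
$$-\Psi''=\sum_e\mathbb E[\varphi_e\Lambda_e'],\qquad\Lambda_e=\ln\frac{P_iP_j}{P_e}+J_ex_ix_j-\mu_{ji}\xi_i-\mu_{ij}\xi_j.$$
Let $\nabla_i$ denote the increment when $x_i$ changes from $-1$ to $+1$. Since $\mathbb E\varphi_e=0$,
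$$|\mathbb E[\varphi_e\Lambda_e']|\le\max|\varphi_e|\,\big(\max|\nabla_i\Lambda_e'|+\max|\nabla_j\Lambda_e'|\big).\tag{20}$$

Each probability $P_e(x_i,x_j)$ or $\nu^{\mathbf s}(x_j)$ is a ratio of two $P^i$-expectations. Both expectations are at least $1/K$, and both integrands are functions on $\partial(i)\cup\{i\}$ bounded by $K$. By (1),
$$|\varphi_e|\le Kr_{ik},\qquad|\nu^{\mathbf s}(+)'|\le Kr_{ik}.\tag{21}$$

Next, $\nu^{\mathbf s}(+)-P^i_j(+)=\operatorname{Cov}^i(\xi_j,g_{\mathbf s})/\mathbb E_{P^i}g_{\mathbf s}$. Expand $g_{\mathbf s}$ in the monomials $\prod_{l\in A}\xi_l$. Its coefficients are bounded by $K$. Consequently, every difference $n=\nu^{\mathbf s}(+)-\nu^{\hat{\mathbf s}}(+)$ satisfies
$$|n|\le K\sum_{Q\in\mathcal Q_i}Q,\qquad|n'|\le K\sum_{Q\in\mathcal Q_i}(|Q'|+r_{ik}Q).\tag{22}$$

Finally, $P(x_j\mid x_i=\pm1)=\nu^\pm(x_j)e^{\pm J_ex_j}/z_\pm(\nu^\pm)$. This gives
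$$\nabla_i\Lambda_e=\ln\frac{\nu^-(x_j)}{\nu^+(x_j)}+\ln\frac{z_+(\nu^+)}{z_+(\nu^\circ)}+\ln\frac{z_-(\nu^\circ)}{z_-(\nu^-)}.$$
Each term has the form $F(\nu^{\mathbf s}(+))-F(\nu^{\hat{\mathbf s}}(+))$, where the first two derivatives of $F$ are bounded by $K$ between the two arguments. By (21), the derivative of each term is at most $K(|n'|+r_{ik}|n|)$ in absolute value.

By (21) and (22), the part of (20) that involves $\nabla_i$ is therefore at most $K\sum_{Q\in\mathcal Q_i}(r_{ik}|Q'|+r_{ik}^2Q)$. The other part is symmetric. Summing over the edges proves the lemma. ∎

#### A.5.2 Stochastic localization

We use the process of Eldan (2013), in the form given by El Alaoui and Montanari (2022). Draw $\xi$ from $P$ and observe $Y_t=t\xi+B_t$, where $B$ is an independent standard Brownian motion in $\mathbb R^N$. The conditional law $P_t$ of $\xi$ has the same couplings as $P$, and fields $\theta_i+(Y_{i,t}-t/2)/2$. It satisfies
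$$dP_t(\mathbf x)=P_t(\mathbf x)\,(\xi-\mathbb E_{P_t}\xi)\cdot d\hat B_t$$
for a standard Brownian motion $\hat B$.

Let $\Phi$ be a smooth function of the distribution, and let $\Phi_k''$ be its second derivative along the segment for node $k$. By Itô's formula,
$$\Phi(P_t)-\frac12\int_0^t\sum_k\Phi_k''(P_{t'})\,dt'\quad\text{is a local martingale}.\tag{23}$$
For $\Phi=S$ and $\Phi=\Psi$, all terms are bounded on bounded time intervals, so (23) is a martingale. In particular,
$$\mathbb E\,\mathrm{KL}(P_t\|P)=S(P)-\mathbb ES(P_t)\le Nt/8.\tag{24}$$
If $\Phi\ge0$ and all $\Phi''_k\le0$, then stopping and monotone convergence give
$$\mathbb E\int_t^\infty\sum_k(-\Phi_k'')\,dt'\le2\,\mathbb E\Phi(P_t).\tag{25}$$

The estimator $\sum_iY_{i,t}/t$ of $\sum_i\xi_i$ has Gaussian error with variance $N/t$. The posterior variance $V_t$ is at most the conditional mean square of this error. By Jensen's inequality, for each integer $n\ge1$,
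$$\mathbb EV_t\le N/t,\qquad\mathbb EV_t^n\le(2n)^n(N/t)^n.\tag{26}$$
By (19), $V_k''=-2\chi_k^2$. So (25) gives
$$\mathbb E\int_t^\infty\sum_k\chi_k^2\,dt'\le N/t.\tag{27}$$

We also need a *change of measure*. If $Y$ is generated from $\mathcal G-F$ instead of $\mathcal G$, its law changes by a density between $e^{-2J|F|}$ and $e^{2J|F|}$, because the law of $\xi$ does. The fields at time $t$ are the same function of $Y_t$ in both cases.

From now on, $\mathbb E$ averages over the graph and the process, and all covariances are evaluated at time $t$.

#### A.5.3 Squared correlations

The gain over $\sqrt N$ comes from the next lemma. Put $\psi_v=\sum_kC_{vk}^2$ and $\hat\chi_v=\chi_v+V/N$.

**Lemma 9.** *There is $\zeta_1=\zeta_1(\lambda,J)\in(0,\frac1{20}]$ such that, for every sparse random model and every $t_1\in[N^{-0.6},N^{-0.5}]$,*
$$\frac1N\,\mathbb E\int_{t_1}^1\Big(V+\sum_v\psi_v\hat\chi_v\Big)dt\le\frac{KN^{-\zeta_1}}{t_1}.$$

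*Proof.* Let $\ell=\lfloor\ln N/(20\ln(6\lambda))\rfloor$, and let $L$ be the largest size of a ball of radius $\ell$ in $\mathcal G$. In a breadth-first exploration, the size of each sphere is conditionally a sum of independent Bernoulli variables. Its mean is at most $\lambda$ times the size of the previous sphere. Such a sum exceeds $y$ with probability at most $2^{-y}$ when $y$ is at least six times its mean. Taking $y=(6\lambda)^r\ln^2N$ at radius $r$ shows that $L>2N^{1/20}\ln^2N$ is negligible.

Fix the graph and $P_t$. Take two independent samples of the representation in Sec. A.1, with edge sets $\omega$ and $\tilde\omega$. By (10), $4\psi_v$ is the expected number of nodes $k$ connected to $v$ in both samples.

For each $k$ connected to $v$ in $\tilde\omega$, choose a self-avoiding $\tilde\omega$-open path from $k$ to $v$, using the second sample only. There are three cases.

1. The path has at most $\ell$ edges. There are at most $L$ such nodes $k$.
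2. The path is longer, and its first $\ell$ edges are open in $\omega$. Given the second sample, this has probability at most $(1-e^{-4J})^\ell\le KN^{-\zeta_1}$, for a suitable $\zeta_1\in(0,\frac1{20}]$.
3. One of its first $\ell$ edges is closed in $\omega$. Let $(i,j)$ be the first such edge, with $i$ nearer to $k$. If $k\leftrightarrow v$ in $\omega$, then $v\leftrightarrow i$ in $\omega\setminus\{(i,j)\}$ and $v\leftrightarrow j$ in $\tilde\omega\setminus\{(i,j)\}$. Each directed edge arises from at most $L$ nodes $k$.

With (11), these cases give
$$\psi_v\le L+KN^{-\zeta_1}\chi_v+KLX_v,\qquad X_v=\sum_{e=(i,j)\in\mathbf E}C_{vi}^{\mathcal G-e}C_{vj}^{\mathcal G-e}.\tag{28}$$
Applying the change of measure to each single edge,
$$\mathbb EX_v\le e^{2J}\sum_{i<j}p_{ij}\,\mathbb E[C_{vi}C_{vj}\mid(i,j)\notin\mathbf E]\le e^{2J}\sum_{i<j}\frac{p_{ij}}{1-p_{ij}}\mathbb E[C_{vi}C_{vj}]\le\frac KN\mathbb E\chi_v^2.$$

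By (26), the event $V>N^{1.8}$ is negligible for $t\ge t_1$. Outside it, $\hat\chi_v\le\sqrt V\le N^{0.9}$, because $\chi_v\le\sqrt V/2$ and $V\le N^2/4$. Also $\sum_v\hat\chi_v=2V$ and $\sum_v\chi_v\hat\chi_v\le2\sum_v\chi_v^2$.

Multiply (28) by $\hat\chi_v$ and sum over $v$. The left side is always at most $N^3$, so negligible events contribute $o(1)$. We obtain
$$\mathbb E\sum_v\psi_v\hat\chi_v\le KN^{1/20}\,\mathbb EV+K\big(N^{-\zeta_1}+N^{1/20+0.9-1}\big)\,\mathbb E\sum_v\chi_v^2+o(1).$$
By (26) and (27), the quantity in the lemma is at most $KN^{1/20}+KN^{-\zeta_1}/t_1$. The second term dominates. ∎

#### A.5.4 Completing the proof

Let $t_1=N^{-1/2-\zeta_1/4}$. Evaluating the Bethe free energy of the original model at the marginals of $P_{t_1}$ gives
$$\Delta(*)\le\mathrm{KL}(P_{t_1}\|P)+\Psi(P_{t_1}).$$
By (23) and (24),
$$\mathbb E\Delta(*)\le\frac{Nt_1}8+\mathbb E\Psi(P_1)+\frac12\,\mathbb E\int_{t_1}^1\sum_k(-\Psi_k'')\,dt.\tag{29}$$

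At each time $t\le1$, the hypotheses of Lm. 8 fail with negligible probability, by the bound on the fields and the Gaussian tail of $B_t$. Since $\Psi$ and $|\Psi_k''|$ are at most $N^2$, these failures contribute $o(1)$ to (29).

Let $\mathbb E^i$ denote expectation when $Y$ is generated from $\mathcal G^i$. On the event $d_i\le\bar d$, we may replace $\mathbb E$ by $K\mathbb E^i$ for nonnegative quantities. Under $\mathbb E^i$, the set $\partial(i)$ is independent of $(\mathcal G^i,Y)$. Moreover, $(\mathcal G^i,Y)$ is a sparse random model with its own localization process.

By (26), $\sum_i\mathbb E^iT_i\le\lambda^2/t$ at time $t$. Hence (18) gives $\mathbb E\Psi(P_1)\le K$.

For the integral in (29), put $\kappa=N^{-\zeta_1/2}$. We apply Lm. 8 together with
$$r_{ik}|Q_k'|\le\kappa\frac{(Q_k')^2}Q+\frac{r_{ik}^2Q}\kappa,\qquad\sum_kr_{ik}^2\le K\Big(1+\sum_{v\in\partial(i)}\psi_v^i\Big),\qquad\sum_{Q\in\mathcal Q_i}Q\le KT_i.$$
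The last two bounds use $d_i\le\bar d$, which also gives $|\mathcal Q_i|\le K$. The integral is thus at most $K(\kappa M_1+M_2/\kappa)+o(1)$, where
$$M_1=\sum_i\mathbb E^i\Big[\mathbf 1\{d_i\le\bar d\}\sum_{Q\in\mathcal Q_i}\int_{t_1}^1\sum_k\frac{(Q_k')^2}Q\,dt\Big],$$
$$M_2=\sum_i\mathbb E^i\int_{t_1}^1T_i\Big(1+\sum_{v\in\partial(i)}\psi_v^i\Big)dt.$$

*Bound on $M_1$.* Since $Q''_k\le0$, we have $(Q_k')^2/Q\le-u(Q)_k''$. Apply (25) conditionally on the graph, and use $u(z)\le Kz+N^{-2}$. This gives
$$M_1\le K\sum_i\big(\mathbb E^iT_i(t_1)+N^{-2}\big)\le K/t_1.$$

*Bound on $M_2$.* Average over $\partial(i)$ first. In a term $C^i_{jl}\psi^i_v$, the node $v$ either equals $j$ or $l$, or is a third neighbor. The averaged integrand is therefore at most
$$\frac{\lambda^2}{N^2}V^i+\frac{2\lambda^2}{N^2}\sum_v\psi_v^i\chi_v^i+\frac{\lambda^3}{N^3}V^i\sum_v\psi_v^i\le\frac K{N^2}\Big(V^i+\sum_v\psi_v^i\hat\chi_v^i\Big).$$
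Applying Lm. 9 to each $\mathcal G^i$ gives $M_2\le KN^{-\zeta_1}/t_1$.

Altogether,
$$\mathbb E\Delta(*)\le Nt_1+K+KN^{-\zeta_1/2}/t_1\le N^{1/2-\zeta_1/4+o(1)}.$$
The theorem follows with $\zeta=\zeta_1/5$. ∎

### A.6 PROOF OF THEOREM 5 AND COROLLARY 5.1

Fix the graph and the fields. Let $F(h)$ be the log-partition function after $h$ is added to every field. Let $\tilde P$ be any pseudomarginals, and put $\Delta=\ln(\mathcal Z/\mathcal Z_B(\tilde P))$. Let $\bar x_i$ and $\tilde x_i$ be the means of $x_i$ under $P$ and $\tilde P$.

Take $h>0$ and $A=\{i:\tilde x_i>\bar x_i\}$. Applying (3) to the model with $h$ added on $A$ gives
$$\ln\mathbb E_P\,e^{h\sum_{i\in A}x_i}\ge-\Delta+h\sum_{i\in A}\tilde x_i.$$
By the FKG and Jensen inequalities,
$$F(h)-F(0)\ge\ln\mathbb E_P\,e^{h\sum_{i\in A}x_i}+h\sum_{i\notin A}\bar x_i\ge-\Delta+h\sum_i\max(\tilde x_i,\bar x_i).$$
Symmetrically, $F(-h)-F(0)\ge-\Delta-h\sum_i\min(\tilde x_i,\bar x_i)$. Adding the two inequalities gives
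$$2hN\,\mathrm{err}_1(\tilde P)\le2\Delta+F(h)+F(-h)-2F(0).\tag{30}$$

The function $F$ is convex with slopes in $[-N,N]$. Hence
$$\int\big(F(y+h)+F(y-h)-2F(y)\big)\,dy\le2Nh^2.$$
The average $\frac\tau N\sum_ig_i$ of the noise is independent of the graph and of the centered noise, and its density is at most $\sqrt N/\tau$. The second difference in (30) therefore has expectation at most $2N^{3/2}h^2/\tau$. Thus
$$\mathbb E\,\mathrm{err}_1(*)\le\frac{\mathbb E\Delta(*)}{hN}+\frac{h\sqrt N}\tau.\tag{31}$$

The fields violate the hypothesis of Thm. 4 with negligible probability, and $\Delta(*)\le N^2$ always. So $\mathbb E\Delta(*)=O(N^{1/2-\zeta})$. Taking $h=N^{-1/2-\zeta/2}$ proves Thm. 5.

For Cor. 5.1, average (30) over the chosen $M$ fixed points with weights $\pi_m$, and use the convexity of $\mathrm{err}_1$. The set contains a global minimum, so $\Delta(m)\le\Delta(*)-\ln\pi_m$. Hence
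$$\sum_m\pi_m\Delta(m)\le\Delta(*)+\ln M\le\Delta(*)+N^{1/2-\zeta},$$
and the same choice of $h$ applies. ∎

Inequality (30) holds for all pseudomarginals. Thm. 5 therefore also applies to any minimizer of $\mathcal F_B$ up to an additive constant, such as the output of the polynomial-time algorithm of Weller and Jebara (2014b).
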